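# Global-Pose Tracking with Trajectory-Independent Virtual Constraints: Curved Paths, Side Slip, and the Number of Legs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Gao, Yao, and Lee showed that one set of virtual constraints, designed offline, can agree with a biped's landing impacts for every smooth forward motion along a straight line. This paper asks for which planar motions such a trajectory-independent design exists. The robot is fully actuated, and limits on torques and stance forces are not imposed.

The first result extends every sway-free straight bipedal gait with soft or nondegenerate hard landings to all gently curved paths, provided that the heading stays tangent to the path. It uses one fixed constraint per leg. For hard landings and sufficiently high gains, tracking is locally exponential.

The second result concerns gaits that store no real-valued data except footholds, depend continuously on the command, and have regular landings. Under three kinematic assumptions, such a gait exists if and only if any $k$ feet may be lifted together. Here $k=1$ for forward motion of bounded curvature without side slip, $k=2$ for planar translation, and $k=3$ for independently commanded position and heading. Thus arbitrarily small commanded side slip requires three legs, or four if the robot also turns. In the last case, a gait with a translating cycle can turn periodically only by multiples of $60^\circ$ or $90^\circ$ per cycle.

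## 1 Introduction

A walking robot can track a desired motion exactly only if that motion agrees with the velocity jumps caused by its landings. This agreement, called impact invariance [2], is expensive to enforce online. Gu et al. [1] removed the expense for straight-line walking. Their conditions (A1)–(A3) involve only the virtual constraints, so a planner can change the desired position trajectory without any redesign. For curved paths, they suggested interpolating a library of constraints online.

This paper examines whether such interpolation is needed. The difficulty does not arise on a line, where a step ends at a single point. With several global coordinates, a step ends on a hypersurface, and steering requires the foothold to vary along it. Impact invariance turns out to forbid this variation in every direction in which the robot can be commanded to move.

### 1.1 Related Work on Steering with Virtual Constraints

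Gao, Da, and Gu [3] follow general paths by optimizing an impact-consistent motion online for each step. Gao et al. [4] treat curved paths with a phase variable that integrates the distance traveled, and give sufficient stability conditions. Chevallereau, Grizzle, and Shih [5] steer an underactuated biped by event-based updates. Morris and Grizzle [6] obtain invariance through correction terms whose parameters are reset at impacts. Gregg et al. [7] switch among gait primitives.

These methods use online optimization, an additional real-valued state, or discrete choices. Theorem 1 needs none of them. Theorem 2 determines when they can be avoided.

### 1.2 Related Work on Limitations of Legged Gaits

Counting supporting feet goes back at least to McGhee and Frank [8]. Baryshnikov and Shapiro [9] study topological obstructions to continuous feedback for coordinating leg phases. Zhao and Revzen [10] show that many robots with few joints per leg must slip in order to steer. The obstruction found here persists however many joints the legs have.

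The mathematical tools are classical. The lower bound is a Poincaré–Miranda argument [11] in the spirit of Lebesgue's covering theorem. The matching construction adapts Ostrand's covers [12]. Theorem 3 uses the grafting of curves [13] and the crystallographic restriction.

### 1.3 Contributions

i) A proof that, at a regular landing, impact invariance freezes the foothold along all commandable directions (Proposition 1).

ii) An extension of sway-free straight bipedal gaits to all gently curved paths without side slip (Theorem 1).

iii) A necessary and sufficient condition for a continuous gait, in the sense of Definition 3, for each type of command (Theorem 2).

iv) A determination of the turning angles per cycle that can coexist with a translating cycle, for continuous gaits with independently commanded position and heading (Theorem 3).

Section 2 sets up the model, Sections 3–5 state the results, and Section 6 examines the assumptions. The proofs are collected in the appendix.

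## 2 Problem Formulation

### 2.1 Full-Order Robot Model

A planar pose is $g=(r,\psi)=(x,y,\psi)\in G:=\mathbb R^3$, with the heading $\psi$ unwrapped. Poses compose by
$$(r,\psi)(r',\psi')=(r+R_\psi r',\ \psi+\psi'),$$
where $R_\psi$ is the rotation by $\psi$. The group $G$ acts on the floating-base configuration space $Q$ by rigid motions. The *global pose* is a smooth equivariant map $\pi:Q\to G$. Its position part may refer to a point of the trunk or to the center of mass.

The robot has $N$ flat or point feet and walks on level ground. Foot $i$ has horizontal position $r_i(q)=(x_i,y_i)$. When it is on the ground, its *foothold* $p_i$ is its planar pose, or its position for a point foot. Stance feet are at rest.

The permitted stance sets form a family $\mathcal S$ that is closed under taking supersets and excludes the empty set. The robot is fully actuated in each permitted stance. A set of feet *may be lifted* if its complement belongs to $\mathcal S$.

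**Kinematics.** Section 5 uses the following assumptions.

- **(R1) Bounded reach.** There is $\bar r>0$ with $|r_i-r|\le\bar r$ on $Q$.
- **(R2) Legs do not cross.** For $i\ne j$ there is a unit vector $n_{ij}$ with $(r_j-r_i)\cdot R_\psi n_{ij}>0$ on $Q$.
- **(R3) A nonsingular posture.** There is $q_*$ with $\pi(q_*)=0$ and all feet on the ground, at footholds $b_i$, at which the map from $q$ to $\pi(q)$ and the spatial poses of all feet is a submersion. For point feet, poses mean positions.

**Impact dynamics.** Let $M$ be the inertia matrix. Let $J$ be the contact Jacobian of the new stance set, assumed to have full row rank. A landing obeys the plastic impact law
$$\dot q^+=\dot q^-+M^{-1}J^T\Lambda,\qquad \Lambda=-(JM^{-1}J^T)^{-1}J\dot q^-. \tag{1}$$

Suppose that the landing feet arrive sliding along the ground with velocity $\xi$, while the other new stance feet are at rest. The resulting jump of $\dot\pi$ is linear in $\xi$ and is written $E(q)\xi$. If the landing yaw is held constant, $\xi$ ranges over translations only.

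### 2.2 Commanded Global Motions

Let $u=(u_1,u_2,u_3)$ consist of the forward, lateral, and turning velocities in the body frame. Fix $a>0$ and a convex set $V$ that contains $v_0=(v,0,0)$, with $v>0$, and is open in its linear span $\mathcal D$. Both $a$ and $V$ may be arbitrarily small.

A *command* is a smooth trajectory $\gamma:[0,T]\to G$ with $\gamma(0)=0$ whose body velocity lies in $V$, satisfies $|\dot u|\le a$, and equals $v_0$ near both ends. Write $\operatorname{end}\gamma=\gamma(T)$, and write $\gamma*\gamma'$ for concatenation. Commands converge when their durations converge and their body velocities, extended by $v_0$, converge uniformly with all derivatives.

The subspaces containing $v_0$ are of four types.

| Type | $\mathcal D$ | Pose space $X$ | $k$ |
|---|---|---|---|
| Straight | $u_2=u_3=0$ | $x$-axis | 1 |
| No side slip | $u_2=\nu u_3$ | $G$ | 1 |
| Translation | $u_3=0$ | plane $\psi=0$ | 2 |
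| Free | $\mathbb R^3$ | $G$ | 3 |

For the second type, moving the tracked point backward by $\nu$ gives $\nu=0$, which is assumed from now on. For this type, $V$ is also assumed to lie in a forward cone $|u_3|\le\kappa u_1$.

Let $\mathcal D_g$ denote the velocities at $g$ whose body-frame expression lies in $\mathcal D$. The number $k$ is the largest dimension of a submanifold everywhere tangent to these spaces.

### 2.3 Virtual Constraints and Gaits

**Definition 1 (Sheets and guards).** A *sheet* is a smooth map $\Phi:D\to Q$ on an open set $D\subset X$, with $\pi\circ\Phi=\mathrm{id}$, together with a stance set $S$ whose feet have fixed footholds.

A *guard* is a connected $C^1$ hypersurface $\Sigma\subset D$, together with a set $S^+$ of feet that are on the ground throughout $\Phi(\Sigma)$. The feet in $S^+\setminus S$ land there.

The guard is *impact invariant* if (1) leaves $\dot\pi$ unchanged whenever $\dot q^-=d\Phi(\sigma)w$ with $\sigma\in\Sigma$ and $w\in\mathcal D_\sigma$.

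A sheet is a virtual constraint placed in the world. Invariance of a guard is the counterpart of (A3) in [1]. Since (1) is linear, it suffices to require it for a nonempty open set of approach velocities at each point.

**Definition 2 (Regular landing).** A guard is *regular* if at least one of the following holds.

- **(L1)** The landing is soft: $J\,d\Phi(\sigma)w=0$ for all $\sigma\in\Sigma$ and $w\in\mathcal D_\sigma$.
- **(L2)** The map $E$ is injective along the guard.
- **(L3)** $0\in V$, and every admissible velocity crossing the guard in the landing direction produces an impulse in the contact cone $K$.

Here $K$ expresses unilateral contact with Coulomb friction. It is closed and satisfies $K\cap(-K)=\{0\}$.

For one flat landing foot, (L2) asks that a $3\times3$ determinant be nonzero. If a biped in single support tracks its center of mass and lands with constant yaw, (L2) holds for every mass distribution. Indeed, the position rows of $E$ are then a negative multiple of a principal block of the positive-definite matrix $(JM^{-1}J^T)^{-1}$.

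**Definition 3 (Gait).** A *library* consists of an initial sheet and its iterated successors, subject to three rules.

1. Each sheet has at most countably many guards, all impact invariant and regular.
2. A successor retains some footholds and may add new ones. Each new foothold is attained at a point in the closure, within $D$, of a guard on which that foot lands.
3. For a given sheet and given new footholds, there are at most countably many successors.

A *gait* assigns to each command $\gamma$ a motion of the robot from a fixed initial configuration, with $\pi(q(t))=\gamma(t)$. At each time, the motion lies on a sheet of the library whose stance set belongs to $\mathcal S$. The gait is *continuous* if its final configuration $q[\gamma]$ depends continuously on $\gamma$.

Rule 3 expresses trajectory independence. Constraints may be attached to the stance foot, as in [1], and may depend on all past footholds and on any discrete logic. They may not depend on a clock or on another real parameter extracted from the command. The objective is to decide when a continuous gait exists.

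## 3 Impact Invariance and Foot Placement

This section derives the restriction that invariance places on footholds.

**Proposition 1 (Frozen footholds).** *On a regular, impact-invariant guard, every landing foot $i$ satisfies*
$$d(p_i\circ\Phi)\,w=0\qquad\text{for all }w\in\mathcal D_\sigma\cap T_\sigma\Sigma. \tag{2}$$

**Proposition 2 (Countability).** *For the translation and free types, a library has at most countably many sheets. Hence the positions of all its footholds form a countable set $\mathcal F\subset\mathbb R^2$.*

**Rationale of proofs.** By linearity, invariance extends to velocities tangent to the guard. For these velocities the landing foot slides, and regularity forces the sliding velocity to vanish. When $\mathcal D_\sigma=T_\sigma X$, each guard therefore offers only one foothold to each landing foot. ∎

**Remark 1 (The role of side slip).** Without side slip, a guard is a surface, and (2) restricts only one direction on it wherever it is transverse to $\mathcal D$. On the guard $x=\ell$, the foothold cannot depend on $\psi$, but it may depend on $y$. The next section shows that this is enough for steering.

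## 4 Virtual Constraint Design for Curved Paths

### 4.1 Foot Placement

Fix a step length $\ell$, put $\mu=5/(4\ell)$, and measure the pose $(x,y,\psi)$ relative to a frame $h\in G$. When $x$ reaches $\ell$, replace $h$ by $hH(y)$, where
$$H(y)=(\ell,y,0)\,(0,0,\mu y)\,(0,-y/4,0).$$
The relative pose is then reset to
$$H(y)^{-1}(\ell,y,\psi)=(0,\ y/4,\ \psi-\mu y). \tag{3}$$

**Proposition 3 (Boundedness of the relative pose).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Suppose that $u_1>0$, $u_2=0$, $|u_3|\le\kappa u_1$, and $\kappa\ell\le\varepsilon\le\varepsilon_0$. If $w=(y/\ell,\psi)$ satisfies $|w|\le\varepsilon$ at the start of the first step, then $|w|\le C\varepsilon$ at all times.*

*This remains true if each step starts and ends within $\varepsilon\ell$ of $x=0$ and $x=\ell$, and each reset of $w$ has an error of at most $\varepsilon$.*

### 4.2 Extension of a Straight Gait

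Consider a flat-footed biped with instantaneous exchange of support. For stance leg $j$, define the stance frame $h$ by $p_j=hb_j$, where $b_j$ is a fixed offset. Let $j'$ denote the other leg.

As in [1], assume that the controlled variables are local coordinates along the gait. Write them as $(g,\phi)$, with $g=h^{-1}\pi(q)$. The vector $\phi$ includes the swing foot's planar pose $p$ in the stance frame, its height $z$, and its roll and pitch.

A *sway-free straight gait* is a pair of smooth curves $g=(x,0,0)$, $\phi=\bar\phi_j(x)$, defined near $0\le x\le\ell$, with two properties:

- The height $z$ is positive for $0<x<\ell$, and the swing foot lands flat at $(\ell,0,0)b_{j'}$.
- The impact maps the final point and unit-speed velocity of curve $j$ to the initial point and unit-speed velocity of curve $j'$.

The second property is (A1)–(A3) of [1] for a tracked pose without lateral or yaw oscillation. Other links may sway. The gait is *soft* if the feet land at rest. It is *hard* if $z'(0)>0>z'(\ell)$ and $E$ is invertible at both landings.

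For stability, the closed loop is modeled as in [1]. An impact occurs when $z=0$ and $\dot z<0$. The reset is smooth and equivariant, and it agrees with (1) for a flat landing.

**Theorem 1 (Curved paths without side slip).** *Let a sway-free straight gait be soft or hard.*

*(a) There are $\kappa_0>0$ and two smooth constraints $\phi=\phi_j(x,y,\psi)$, fixed in the stance frame, with $\phi_j(x,0,0)=\bar\phi_j(x)$. They form a continuous gait for every no-side-slip set $V$ with $\kappa\le\kappa_0$.*

*(b) In the hard case, given $0<v_1<v_2$, there are $\kappa_1,\omega_0>0$ with the following property. Apply input-output linearization to*
$$e=\big(g-h^{-1}\gamma(t),\ \phi-\phi_j(g)\big)$$
*with gains $K_P=\omega^2I$ and $K_D=2\omega I$, where $\omega\ge\omega_0$. If the initial values of $(e,\dot e)$ and $h^{-1}\gamma$ are sufficiently small, then $(e,\dot e)\to0$ exponentially. The estimate is uniform over smooth references on $[0,\infty)$ with $v_1\le u_1\le v_2$, $u_2=0$, and $|u_3|\le\kappa_1u_1$.*

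**Rationale of proof.** Since $H$ ignores $\psi$, the turning velocity produces no impulse. The jump of $\dot\pi$ caused by the forward velocity is canceled by a small sliding velocity of the landing foot. These requirements give boundary data for the constraints. A polynomial correction, similar in spirit to [6], matches the data, but its coefficients are functions of the current pose and nothing is stored. ∎

## 5 Existence of Continuous Gaits

This section returns to robots with $N$ feet and assumes (R1)–(R3).

### 5.1 Continuous Families of Commands

**Proposition 4 (Reaching a prescribed pose).** *There is a continuous family of commands $\gamma_g$ with $\operatorname{end}\gamma_g=g$ on each of the following sets:*

*(a) for the translation type, $\{x\ge x_0,\ |y|\le Y\}$, where $Y$ is arbitrary and $x_0$ depends on $Y$;*

*(b) for the free type, $\{|\psi|\le\Psi\}$, where $\Psi$ is arbitrary.*

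### 5.2 Main Theorem

**Theorem 2 (Exact condition).** *A continuous gait exists if and only if every set of at most $k$ feet may be lifted. When it exists, it can be chosen with soft landings.*

**Rationale of proof.** By Proposition 2, there are lines on the ground that contain no foothold. A foot above such a line is not in stance. A fixed-point argument finds one command that leaves $k$ prescribed feet above such lines simultaneously.

Conversely, give each foot its own arrangement of hyperplanes in pose space, and let it step only near those hyperplanes. The arrangements can be placed so that no $k+1$ of them meet. The no-side-slip type uses Section 4.1 instead. ∎

**Remark 2 (Leg counts).** If the only support requirement is that $m$ feet be in stance, the minimum number of legs is exactly $m+k$.

| Feet in stance | Straight | No side slip | Translation | Free |
|---|---|---|---|---|
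| $m=1$ | 2 | 2 | 3 | 4 |
| $m=3$ | 4 | 4 | 5 | 6 |

A robot that can stand neither on its left feet alone nor on its right feet alone needs at least $k+1$ feet on each side. For the free type, it needs at least eight legs.

**Remark 3 (Constraints fixed in the stance frame).** Suppose that a flat-footed biped has one constraint per leg, fixed in the stance frame, with one regular, invariant guard. For the translation and free types, Proposition 1 makes the displacement per stride a constant rigid motion. The footprints then remain within a bounded distance of a line or a point. By (R1) and Proposition 4, some command cannot be followed. This argument needs no continuity assumption.

### 5.3 Periodic Turning

A command $c$ is a *cycle* if
$$q[c*\gamma]=(\operatorname{end}c)\cdot q[\gamma]\qquad\text{for every command }\gamma.$$
Thus the robot behaves after a cycle as it did initially, up to the rigid displacement $\operatorname{end}c$.

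**Theorem 3 (Quantized turning).** *Let $V$ be of free type. Suppose that a continuous gait has a cycle whose displacement is a nonzero translation, and a cycle with heading change $\alpha$ that is not a multiple of $180^\circ$. Then:*

*(a) $q[\gamma]$ depends only on $\operatorname{end}\gamma$, and this dependence is equivariant under a rank-two lattice of translations;*

*(b) $\alpha$ is a multiple of $60^\circ$ or of $90^\circ$.*

*Conversely, suppose that every set of at most three feet may be lifted. Then every multiple of $60^\circ$ or $90^\circ$ is the heading change of a cycle in some continuous gait that also has a translating cycle.*

**Rationale of proof.** Countability and continuity make $q[\gamma]$ constant when $\gamma$ is deformed with its endpoint fixed. After enough turning cycles, any two commands with the same endpoint can be deformed into each other. The resulting map from poses to configurations has a discrete group of translational symmetries, which the rotation by $\alpha$ must preserve. ∎

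## 6 Discussions

Theorems 1 and 2 separate two tasks that look similar to a planner. Turning along a path needs no interpolated library. Moving sideways independently of turning has no continuous bipedal gait in the sense of Definition 3, however small the lateral velocity is.

Continuity cannot be omitted from Theorem 2. Suppose that a biped satisfying (R3) may stand on either foot. Choose a grid pose $c$ within $\varepsilon$ of the current pose $g$. Move foot $i$ softly to $cb_i$ as $|g-c|$ grows from $\varepsilon$ to $2\varepsilon$. Then choose a new grid pose and change feet. For small $\varepsilon$, this form of primitive switching follows every command, but the choice of grid pose is discontinuous.

Three limitations remain. Irregular landings are not covered; an example is a hard landing with $E=0$ under forward-only commands. The constructions do not enforce limits on torques or contact forces, which must be checked separately, as constraint (B2) is in [1]. Such limits do not weaken the impossibility results. Finally, convergence from states off the constraints is proved only in Theorem 1(b).

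## 7 Conclusions

For sway-free gaits with soft or hard landings, the trajectory independence found in [1] extends to gently curved paths without side slip. Once side slip is commanded, regular invariant landings restrict the feet to countably many footholds. A continuous gait then exists exactly when any two feet may be lifted, or any three if the heading is also commanded. In the latter case, periodic translation and periodic turning can coexist only at crystallographic angles.

## Appendix: Proofs of the Propositions and Theorems

### A.1 Proof of Proposition 1

Let $w\in\mathcal D_\sigma\cap T_\sigma\Sigma$. Along $\Sigma$, the feet in $S\cap S^+$ are fixed and the landing feet remain on the ground. Hence $J\,d\Phi\,w$ consists of zeros and the sliding velocities $\xi=(d(p_i\circ\Phi)w)_i$.

Under (L1), $\xi=0$ directly. Under (L2), invariance gives $E\xi=0$, so $\xi=0$.

Under (L3), the type is not no-side-slip, because $0\in V$. Thus $\mathcal D_\sigma=T_\sigma X$, and the admissible landing velocities contain an open half-ball whose flat boundary lies in $T_\sigma\Sigma$. Its closure contains $\pm tw$ for small $t>0$. The impulse is linear in the velocity and $K$ is closed, so $\pm\Lambda(tw)\in K$. Therefore $\Lambda(w)=0$, and (1) gives $\xi=0$. ∎

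### A.2 Proof of Proposition 2

Here $\mathcal D_\sigma=T_\sigma X$. By Proposition 1, each landing foothold is constant on its connected guard, and by continuity on the closure of that guard in $D$. Rules 1 and 2 then allow only countably many lists of new footholds from each sheet. Rule 3 gives countably many successors. Induction on the number of successions completes the proof. ∎

### A.3 Proof of Proposition 3

With $s=x/\ell$ as the independent variable,
$$\frac{dw}{ds}=\Big(\tan w_2,\ \frac{\ell u_3}{u_1}\sec w_2\Big).$$
Let $w_n$ be the value at the start of step $n$. For small $|w_n|$ and $\varepsilon$, one has $|w|=O(|w_n|+\varepsilon)$ during that step. Integrating over an interval of length $1+O(\varepsilon)$ and applying (3) gives
$$w_{n+1}=Aw_n+O(|w_n|^2+\varepsilon),\qquad A=\frac14\begin{bmatrix}1&1\\-5&-1\end{bmatrix},$$
with absolute implied constants.

Since $A^2=-I/4$, the norm $\|w\|=|w|+2|Aw|$ satisfies $\|Aw\|=\|w\|/2$. Hence
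$$\|w_{n+1}\|\le\tfrac12\|w_n\|+C_1(\|w_n\|^2+\varepsilon).$$
Enlarge $C_1$ so that $\|w_0\|\le4C_1\varepsilon$. The ball $\|w\|\le4C_1\varepsilon$ is invariant under this recursion when $\varepsilon$ is small enough. ∎

### A.4 Proof of Theorem 1

Write $\partial_f=\cos\psi\,\partial_x+\sin\psi\,\partial_y$. The fields $\partial_f$ and $\partial_\psi$ span $\mathcal D_g$ and do not depend on the choice of frame.

**Landing data.** For $(y,\psi)$ near zero, let $q_j(y,\psi)$ be the configuration with
$$g=(\ell,y,\psi),\qquad p=H(y)b_{j'},$$
and with the other entries of $\phi$ equal to those of $\bar\phi_j(\ell)$. Both feet are flat on the ground. Denote the resulting value of $\phi$ by $\phi^-$.

At $q_j$, consider the velocity
$$\dot g=\partial_f,\qquad\dot\phi^-=\bar\phi_j'(\ell)+\xi, \tag{4}$$
where $\xi$ is added to $\dot p$ only. The jump of $\dot\pi$ equals $c(y,\psi)+E\xi$, where $c$ is smooth and $c(0,0)=0$.

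In the hard case, set $\xi=-E^{-1}c$. In the soft case, the landing foot is at rest when $\xi=0$, so $c\equiv0$ and $\xi=0$ suffices. In both cases $\xi$ is smooth, $\xi(0,0)=0$, and the jump vanishes.

After the impact, the stance frame is $H(y)$, the relative pose is (3), and $\dot g=\partial_f$. Let $\phi^+$ and $\dot\phi^+$ be the other coordinates and their velocities in the new frame. They are smooth in $(y,\psi)$.

**Interpolation.** Prescribe
$$\begin{aligned}
(\phi_j,\ \partial_f\phi_j)&=(\phi^-,\dot\phi^-)&&\text{at }(\ell,y,\psi),\\
(\phi_{j'},\ \partial_f\phi_{j'})&=(\phi^+,\dot\phi^+)&&\text{at }(0,y/4,\psi-\mu y).
\end{aligned}$$
The map $(y,\psi)\mapsto(y/4,\psi-\mu y)$ is invertible, so this defines smooth data near the origin of both end planes.

The values on an end plane determine the $y$-derivative there. Since $\cos\psi\ne0$, the data amount to values and $x$-derivatives at $x=0$ and $x=\ell$. At $y=\psi=0$ they equal those of $\bar\phi_j$. Define $\phi_j$ by adding to $\bar\phi_j$ the unique cubic in $x$ that matches the data. Its coefficients are smooth in $(y,\psi)$ and vanish at zero.

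**Invariance.** Positions match at the impact by construction, and so do the velocities belonging to $\partial_f$.

The velocity belonging to $\partial_\psi$ is $\partial_\psi q_j$. It leaves the landing foot at rest, so the impact does not change it. Since $H(y)$ is independent of $\psi$, differentiating the matching of positions shows that it is also the $\partial_\psi$-velocity of the new sheet. Linearity gives the matching for every velocity in $\mathcal D_g$.

**Completion of (a).** The height $z$ vanishes on both end planes. In the hard case it is $C^1$-close to the nominal height, whose endpoint derivatives are nonzero, so it is positive between the planes. In the soft case all four boundary data for $z$ are zero, so the cubic does not alter $z$.

Restrict $(y,\psi)$ to a small disc. The guard $x=\ell$ then satisfies (L2) or (L1). For small $\kappa_0$, Proposition 3 keeps the relative pose of every command in that disc. Commands cross the guards transversally, so the landing times, frames, and configurations depend continuously on the command.

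**Proof of (b).** Put $\eta=(e,\dot e)$ and $g_d=h^{-1}\gamma=(x_d,y_d,\psi_d)$. The state in the stance frame is a smooth function of $(g_d,u,\eta)$.

Choose a small $\rho>0$, and then a small closed ball $\mathcal N$ about zero in the variables $(y_d,\psi_d,u_3/u_1,\eta)$. By continuity, these can be chosen so that, on $\mathcal N$ and for $v_1\le u_1\le v_2$:

- $v_1/2\le\dot x_d\le v_2$;
- $\dot z>0$ if $|x_d|\le\rho$;
- $z>0$ if $\rho\le x_d\le\ell-\rho$;
- $\dot z<0$ if $|x_d-\ell|\le\rho$, and $z<0$ if $x_d=\ell+\rho$.

A step that starts with $|x_d|\le\rho$ and stays in $\mathcal N$ therefore ends with $|x_d-\ell|<\rho$. Its duration lies in a fixed interval $[T_1,T_2]\subset(0,\infty)$.

The constrained height vanishes on $x=\ell$ with nonzero $x$-derivative. Thus $x_d=\ell+O(|\eta^-|)$ at landing. When $\eta^-=0$, invariance gives $\eta^+=0$ and the reset (3). Smoothness of the reset and compactness now give
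$$|\eta^+|+\big|g_d^+-(0,\,y_d/4,\,\psi_d-\mu y_d)\big|\le L|\eta^-|. \tag{5}$$
None of $\mathcal N$, $T_1$, $T_2$, and $L$ depends on $\omega$.

Between impacts, $\ddot e+2\omega\dot e+\omega^2e=0$. Over time $t$, this multiplies $|\eta|$ by at most
$$B_\omega(t)=\big(1+(1+\omega^2)t\big)\exp(-\omega t).$$
For all sufficiently large $\omega$, $LB_\omega\le1/2$ on $[T_1,T_2]$.

Choose $\varepsilon\le\min(\varepsilon_0,\rho/\ell)$ and $\kappa_1\le\varepsilon/\ell$ so small that the bounds of Proposition 3, together with $|u_3/u_1|\le\kappa_1$ and $\eta=0$, lie in the interior of $\mathcal N$. Given $\omega$, choose the initial errors small enough to meet the initial conditions of that proposition. Require also that errors of size $|\eta(0)|\sup_t B_\omega(t)$ keep the motion in $\mathcal N$ and respect the tolerances of that proposition.

By induction, Proposition 3 and (5) keep every step in $\mathcal N$, and $|\eta|$ is at least halved from the start of one step to the next. Each step lasts at most $T_2$, so the convergence is exponential and uniform. ∎

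### A.5 Proof of Proposition 4

Let $I_s$ be the straight command of length $s\ge0$ at velocity $v_0$. Let $\zeta\ge0$ be a smooth bump of integral one, compactly supported in $(0,T_*)$. Spreading it over a long interval makes $\zeta$ and $\dot\zeta$ arbitrarily small.

(a) The velocity $v_0+(0,y\zeta,0)$ is then admissible for all $|y|\le Y$ and leads to $(vT_*,y)$. Append $I_{x-vT_*}$.

(b) Similarly, $v_0+(0,0,\beta\zeta)$ defines a turn $U_\beta$ for all $\beta$ in a prescribed bounded interval. Consider
$$I_{s_0}*U_{2\pi/3}*I_{s_1}*U_{2\pi/3}*I_{s_2}*U_{\psi-4\pi/3}.$$
It ends at $\big(o(\psi)+\sum_js_jn_j,\ \psi\big)$, where $o$ is continuous and $n_j=R_{2\pi j/3}(1,0)$.

Put $d=r-o(\psi)$ and $s_j=\frac23(|d|+d\cdot n_j)\ge0$. Since $\sum n_j=0$ and $\sum n_jn_j^T=\frac32I$, one has $\sum s_jn_j=d$. ∎

### A.6 Proof of Theorem 2

**Necessity for $k=1$.** By (R1), no foot can remain in stance throughout a long straight command. Each foot is therefore absent from some member of $\mathcal S$. Since $\mathcal S$ is closed under supersets, that foot may be lifted.

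**Necessity for $k=2,3$.** The Poincaré–Miranda theorem [11] states that continuous functions $f_1,\dots,f_k$ on a box in $\mathbb R^k$ have a common zero if each $f_m$ is nonpositive on the lower face and nonnegative on the upper face in coordinate $m$.

By Proposition 2, choose $c_1,c_2$ so that the lines $x=c_1$ and $y=c_2$ miss $\mathcal F$. They can be chosen so that Proposition 4 covers the square
$$B=[c_1-\bar r,c_1+\bar r]\times[c_2-\bar r,c_2+\bar r].$$
Evaluate foot positions at $q[\gamma_g]$, which is continuous in $g$. For any feet $i,l$, possibly equal, (R1) gives the required signs for
$$f_1=x_i-c_1,\qquad f_2=y_l-c_2$$
on $B\times\{0\}$. At a common zero, neither foot is above a point of $\mathcal F$, so neither is in stance. Thus any set of at most two feet may be lifted.

For the free type, take three distinct feet $i,j,l$ and choose $\psi_0$ with $R_{\psi_0}n_{ij}=(-1,0)$. On $B\times[\psi_0,\psi_0+\pi]$, add the function
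$$f_3=x_j-x_i.$$
By (R2), it is negative on the lower face and positive on the upper face. At a common zero, feet $i$ and $j$ are above $x=c_1$, and foot $l$ is above $y=c_2$. None of the three is in stance.

**Inverse kinematics.** By (R3), the map to the global pose and foot poses has a smooth local right inverse. Extend it equivariantly. To define a sheet, it then suffices to prescribe foot poses that, relative to $g$, remain close to those of $q_*$.

**Sufficiency without side slip.** Use the frames of Section 4.1 with a small $\ell$, and let the feet take steps in cyclic order. Suppose that foot $i$ starts its step at $Pb_i$, where $P$ is the frame created at its previous landing (or the initial frame), expressed in the current frame. Put
$$s=x/\ell,\qquad\hat y=y+(\ell-x)\tan\psi.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero near $0$ and to one near $1$. Keep the foot level, with height $\ell s^2(1-s)^2$ and planar pose
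$$\big[(1-\chi(s))P+\chi(s)H(\hat y)\big]\,b_i.$$

One has $\partial_f\hat y=0$ everywhere and $\partial_\psi\hat y=0$ at $x=\ell$. The foot therefore leaves the ground at rest and lands at rest on $H(y)b_i$, for every admissible velocity.

By Proposition 3 with $\varepsilon=\kappa\ell$, the relative pose and $H(\hat y)$ are $O(\ell)$. So is $P$, which involves at most $N$ frame updates. Inverse kinematics thus applies for small $\ell$.

The successor is determined by $y$. The map $y\mapsto H(y)b_i$ is analytic and nonconstant, so its fibers are countable and rule 3 holds. Continuity follows from transversality, as in A.4. Only one foot is lifted at a time.

**Sufficiency for the other types.** Here $X=\mathbb R^k$. Fix $n\in\{4,6\}$, and let $\varepsilon=2\pi/(nn')$ for a large integer $n'$. Define a finite set $\mathcal L$ of linear forms:

- for $k=1$, the form $x$;
- for $k=2$, the forms $r\cdot R_{2\pi j/n}(1,0)$ with $0\le j<n$;
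- for $k=3$, these $n$ forms together with $\psi$.

In each case $\mathcal L$ spans the dual of $X$ and generates an abelian group of rank $k$. Choose $\theta_1,\dots,\theta_N$ so that $1,\theta_1,\dots,\theta_N$ are rationally independent, and set
$$W_i=\bigcup_{\lambda\in\mathcal L}\{g:\lambda(g)\in\varepsilon(\mathbb Z+\theta_i)\}.$$

Let $\Gamma$ be generated by the translations $(t,0)\in X$ on which every form takes a value in $\varepsilon\mathbb Z$, together with $(0,0,2\pi/n)$ when $k=3$. This group acts on $X$ by Euclidean isometries, has compact quotient, and preserves each $W_i$. The components of $X\setminus W_i$, called cells, are convex polytopes of diameter $O(\varepsilon)$. There are finitely many modulo $\Gamma$.

No $k+1$ of the sets $W_i$ have a common point. Otherwise, the $k+1$ forms involved would satisfy a nontrivial integer relation. Evaluating it at that point would contradict the independence of $1$ and the $\theta_i$.

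By compactness modulo $\Gamma$, there is $0<\delta<\varepsilon$ such that no point lies within $\delta$ of $k+1$ of these sets. Take $\delta$ also smaller than the inradius of every cell.

Send each point of $X\setminus W_i$ to the centroid of its cell. Convolve this map with a smooth radial probability density supported in the ball of radius $\delta$, and call the result $F_i$. It is smooth and $\Gamma$-equivariant, and $F_i(g)=g+O(\varepsilon)$.

Let $\beta$ be an even smooth function with values in $[0,1]$ that is positive exactly on $(-1,1)$. Keep foot $i$ level, with planar pose $F_i(g)b_i$ and height
$$z_i(g)=\varepsilon\sum_{\Pi}\beta\big(\operatorname{dist}(g,\Pi)/\delta\big),$$
where $\Pi$ ranges over the hyperplanes of $W_i$. At most $2|\mathcal L|$ terms are nonzero. For small $\varepsilon$, inverse kinematics gives a smooth $\Gamma$-equivariant map $\Phi:X\to Q$. Use the motion $\Phi\circ\gamma$.

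Within a cell $\Omega$, foot $i$ is on the ground exactly on the inner polytope
$$\Omega^\delta=\{g\in\Omega:\operatorname{dist}(g,W_i)\ge\delta\},$$
where $F_i$ is constant. This polytope has nonempty interior, so $dF_i$ and $dz_i$ vanish on all of it. Stance feet are therefore at rest, all landings are soft, and at most $k$ feet are lifted at any pose.

To match Definition 3, take one sheet for each stance set $S$ and each choice of cells $(\Omega_i)_{i\in S}$ that occurs. It is defined on $\bigcap_{i\in S}\Omega_i$ by freezing the feet in $S$ and using the formulas above for the others. Its guards are the open facets of the other feet's inner polytopes, intersected with its domain. There are countably many sheets and guards. The gait is continuous because $q[\gamma]=\Phi(\operatorname{end}\gamma)$. ∎

### A.7 Proof of Theorem 3

**Deformations.** By Proposition 2, the library contains only countably many configurations over any pose. A continuous path in a countable subset of $Q$ is constant. Hence $q[\gamma]$ is constant along every continuous path of commands with a fixed endpoint.

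**Dependence on the endpoint alone.** Let $c$ be the turning cycle and put $h=\operatorname{end}c$. Since $\alpha$ is not a multiple of $180^\circ$, the vectors $n_j=R_{j\alpha}(1,0)$, $0\le j<m$, positively span the plane for some $m$.

There are continuous functions $s_j:\mathbb R^2\to[0,\infty)$ with $s_j(0)=0$ and $\sum_js_j(d)n_j=d$. To obtain them, express each of the four signed coordinate vectors as a nonnegative combination of the $n_j$, and use the positive and negative parts of the coordinates of $d$. The command
$$c_d=I_{s_0(d)}*c*I_{s_1(d)}*c*\cdots*I_{s_{m-1}(d)}*c$$
ends at $(d,0)h^m$, and $c_0$ consists of $m$ copies of $c$.

Let $\gamma_0$ and $\gamma_1$ have the same endpoint. Extend the shorter one continuously by a straight segment until the durations agree, and interpolate the body velocities linearly. By convexity, this gives a path of commands $\gamma_\tau$ from $\gamma_0$ to $\gamma_1$. The final heading $\int u_3\,dt$ is constant along it.

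Let $d(\tau)$ be the position of $h^m\operatorname{end}\gamma_0$ minus the position of $h^m\operatorname{end}\gamma_\tau$. Then $d(0)=d(1)=0$, and the commands $c_{d(\tau)}*\gamma_\tau$ have a fixed endpoint. Therefore
$$h^m\cdot q[\gamma_0]=q[c_0*\gamma_0]=q[c_0*\gamma_1]=h^m\cdot q[\gamma_1].$$
It follows that $q[\gamma]=\Phi(\operatorname{end}\gamma)$ for some map $\Phi$. By Proposition 4, this map is defined and continuous on all of $G$.

**The lattice.** The set
$$\Gamma=\{f\in G:\Phi(fg)=f\cdot\Phi(g)\text{ for all }g\in G\}$$
is a closed subgroup containing the displacement of every cycle. Its translations form a closed subgroup $\mathcal T\subset\mathbb R^2$, which is nonzero by assumption.

If $\mathcal T$ were not discrete, it would contain a line $\mathbb Rt$. In the configuration $\Phi(st,0)$, foot $i$ would have position $r_i(\Phi(0))+st$. This position belongs to $\mathcal F$ for only countably many $s$. Some command would then end with no foot in stance, which is impossible.

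Thus $\mathcal T$ is discrete. Conjugation by $h$ gives $R_\alpha\mathcal T=\mathcal T$. Since $R_\alpha\ne\pm I$, the lattice $\mathcal T$ has rank two, which proves (a). In a lattice basis, $R_\alpha$ has integer entries. Its trace $2\cos\alpha$ is therefore an integer, which proves (b).

**Converse.** Use the last construction in A.6 with $n=6$ or $n=4$. By equivariance, every command ending in the group $\Gamma$ of that construction is a cycle. That group contains nonzero translations and all powers of $(0,0,2\pi/n)$. Proposition 4 supplies a command ending at each of them. ∎
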